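# The exceptional weights of sensitivity analysis in smooth convex programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vector optimization; Set-valued map; Derivative; Sard's theorem; Hausdorff dimension

**Abstract.** We consider convex programs on $\mathbb R^N$ with $m\ge2$ objectives whose positively weighted sums are coercive, finitely many inequality constraints satisfying the Slater condition, and data of class $C^k$, $k\in\{2,3,\dots,\infty\}$. A normalized positive weight is called exceptional if the vector of optimal values that it selects is not almost everywhere differentiable with respect to the right-hand side. We prove that the exceptional weights have Hausdorff dimension at most $m-2+1/(k-1)$, whatever the number of variables and constraints. For every $m$ and $k$, the bound is attained by a program with two variables, strictly convex objectives and one linear constraint. For the weights constructed, neither the optimal value nor the dual solution has an adjacent derivative in a nonzero direction at any point of an interval of right-hand sides.

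## 1. Introduction

The optimal value of a scalar convex program is a convex function of the right-hand side, so in finite dimensions it is differentiable almost everywhere. In a vector program, efficient points are often selected by minimizing a weighted sum of the objectives. The optimal sum is again convex, but the values of the individual objectives need not be.

Sensitivity in convex vector programming has been studied through derivatives of set-valued maps, both for the whole efficient set [1–3] and for the $T$-optimal points selected by a fixed positive operator $T$ [4–6]. In the second setting, Jiménez Guerra, Melguizo and Muñoz-Bouzo [5] express the sensitivity of the program through the solution of a dual program and the derivative of that solution. García and Melguizo Padial [6] give a version for the circatangent derivative. This raises a question about the reach of the theory: for how many operators $T$ can the derivatives involved fail to exist on a non-negligible set of right-hand sides?

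For finitely many objectives and real-valued $T$, a first answer follows from classical results. The optimal sum is concave in the weight and convex in the right-hand side. Hence the theorems of Mignot [7] and Rockafellar [8] on monotone operators and saddle functions, together with Fubini's theorem, show that the exceptional weights form a Lebesgue null set. We know of no finer estimate. Related generic results concern the uniqueness of the selected value [9], or second-order conditions under perturbation by all linear functionals of the variables [10].

We determine the exact answer in terms of dimension. For finite-dimensional convex programs with $m$ objectives and $C^k$ data, under coercivity and the Slater condition, the largest possible Hausdorff dimension of the set of exceptional weights is
$$d_k=m-2+\frac1{k-1}\qquad(d_\infty=m-2).$$
For every other weight, a sensitivity formula of the type given in [5] holds almost everywhere with no derivability hypothesis. On the other hand, there are strictly convex programs and sets of weights of dimension $d_k$ for which the dual solution has no adjacent derivative in a nonzero direction at any right-hand side of an interval.

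The number $d_k$ is the bound that the Sard–Federer theorem [11, 3.4.3] would give for the degenerate normals of the efficient surface, if that surface were of class $C^k$. However, the efficient surface arises by projection. Kiselman [12] and Sedykh [13] showed that a projection of a $C^\infty$ convex body may fail to have a $C^2$, or even a twice differentiable, boundary. Applying Sard's theorem in the space of variables instead leads to bounds that depend on $N$. We remove this dependence by proving that degeneracies of order less than $k$ occur only for a set of weights of dimension at most $m-2$.

The flag of subspaces and the weighted Taylor polynomial used for this purpose come from Schulz [14]. The quadratic case of Lemma 4 is close to Kiselman's work on twice differentiable shadows [12]. Our examples use a Weierstrass-type series. Other irregular solution paths of smooth convex problems, of infinite length or without a limit, were constructed by Bolte and Pauwels [15].

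Section 2 fixes the setting and relates the primal and dual maps. Section 3 proves the rigidity property of convex functions on which the analysis rests (Theorem 5). Section 4 contains the Sard-type theorem and the upper bound (Theorems 8 and 10). Section 5 shows that the bound is attained (Theorem 11).

## 2. Notations and preliminaries

Let $m\ge2$, $N,p\ge1$ and $k\in\{2,3,\dots,\infty\}$. The spaces $\mathbb R^m$ and $\mathbb R^p$ are ordered componentwise. Put
$$\Lambda=\Big\{\lambda\in(0,\infty)^m:\sum_i\lambda_i=1\Big\},\qquad T_\lambda y=\langle\lambda,y\rangle .$$
Given $f:\mathbb R^N\to\mathbb R^m$, $g:\mathbb R^N\to\mathbb R^p$ and an open convex set $V\subset\mathbb R^p$ with $0\notin V$, consider for $b\in V$ the problem
$$\operatorname{Min}f(x),\qquad g(x)\le b. \tag{$1_b$}$$
We call this family a *$C^k$ program* if:

- the components of $f$ and $g$ are convex and of class $C^k$;
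- $T_\lambda f$ has bounded sublevel sets for every $\lambda\in\Lambda$;
- for every $b\in V$, some point satisfies all the constraints strictly.

A feasible minimizer of $T_\lambda f$ is a $T_\lambda$-optimal solution. Let $v_\lambda(b)$ be the minimum value, and let $\Phi_\lambda(b)$ be the image under $f$ of the set of these solutions. Then $v_\lambda$ is finite and convex on $V$, the set $\Phi_\lambda(b)$ is nonempty and compact, and the Lagrange multipliers are the elements of $-\partial v_\lambda(b)$.

Write $T=T_\lambda$. Fix a supplement of $\operatorname{Ker}T$, let $\widehat T$ be the restriction of $T$ to it, and let $\pi$ be the corresponding projection onto $\operatorname{Ker}T$. The dual program of [5] maximizes
$$\widehat T^{-1}\inf_x\{Tf(x)+TGg(x)\}-G(b)$$
over the linear maps $G:\mathbb R^p\to\mathbb R^m$ for which $TG\ge0$ and the infimum is finite. Let $\Psi_\lambda(b)$ be the set of its $T$-optimal solutions that are associated with a primal solution, that is, whose dual value belongs to $\Phi_\lambda(b)$. Applying $T$ and $\pi$ to the dual value gives
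$$\Psi_\lambda(b)=\{G:\ TG\in-\partial v_\lambda(b),\ \ \pi G(b)\in-\pi\Phi_\lambda(b)\}. \tag{2}$$

Let $\Sigma$ be a set-valued map on $V$ with nonempty values, and let $y\in\Sigma(b)$. Following [16], $H$ belongs to the *contingent derivative* $D\Sigma(b,y)(u)$ if, for some sequence $t_j\downarrow0$, there are $(u_j,H_j)\to(u,H)$ with $y+t_jH_j\in\Sigma(b+t_ju_j)$. It belongs to the *adjacent derivative* $D^\flat\Sigma(b,y)(u)$ if this holds for every sequence $t_j\downarrow0$. The map is *derivable* at $(b,y)$ if the two derivatives coincide.

We say that $\Sigma$ is *calm* at $b$ if $\Sigma(b)=\{y\}$ and $y'-y=O(|u|)$ uniformly for $y'\in\Sigma(b+u)$. It is *differentiable* at $b$ if moreover $y'-y=\Sigma'(b)u+o(|u|)$ uniformly, for some linear map $\Sigma'(b)$.

**Definition 1.** A weight $\lambda\in\Lambda$ is *exceptional* if the set of points of $V$ at which $\Phi_\lambda$ is not differentiable is not Lebesgue null. The set of exceptional weights is denoted by $\mathcal E$.

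We write $\mathcal H^d$ for Hausdorff measure and $\dim$ for Hausdorff dimension. Four standard facts will be used.

- **(F1)** The subdifferential of a finite convex function on $V$ is differentiable almost everywhere [7].
- **(F2)** A real function on $V$ is differentiable at almost every point at which it is calm (Stepanov's theorem [11, 3.1.9]).
- **(F3)** If $\nu$ is a Radon measure, the set where $\limsup_{r\to0}r^{-d}\nu(B(\cdot,r))>0$ has $\sigma$-finite $\mathcal H^d$ measure [17, Theorem 6.9].
- **(F4)** A Borel set has positive $\mathcal H^d$ measure if and only if it carries a probability measure $\nu$ with $\nu(B(\cdot,r))\le Cr^d$ for all $r$ [17, Theorem 8.8]. Such a measure vanishes on $\mathcal H^d$-null sets.

The next proposition and (F1) show that, for $\lambda\notin\mathcal E$, the dual description of sensitivity from [5] is available at almost every $b$.

**Proposition 2.** *Suppose that $\Phi_\lambda$ and $\partial v_\lambda$ are differentiable at $b$, and let $G\in\Psi_\lambda(b)$. Then $\Psi_\lambda$ is derivable at $(b,G)$, its derivative has nonempty values, and*
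$$\Phi_\lambda'(b)u=-G(u)-\pi H(b)\qquad\text{for all }H\in D\Psi_\lambda(b,G)(u).$$

**Proof.** Put $R_bG=(TG,\pi G(b))$ and $\Sigma=(-\partial v_\lambda)\times(-\pi\Phi_\lambda)$, so that $\Psi_\lambda(b)=R_b^{-1}\Sigma(b)$. The map $R_b$ has the right inverse
$$(\mu,y)\mapsto\widehat T^{-1}\langle\mu,\cdot\rangle+|b|^{-2}\langle b,\cdot\rangle y\qquad(y\in\operatorname{Ker}T),$$
which is locally bounded in $b$. Passing to the limit in (2) shows that each $H\in D\Psi_\lambda(b,G)(u)$ satisfies
$$R_bH+(0,\pi G(u))=\Sigma'(b)u. \tag{3}$$
Conversely, (3) has solutions. For any solution $H$, the point $R_{b+tu}(G+tH)$ is at distance $o(t)$ from $\Sigma(b+tu)$. Hence $G+tH$ is at distance $o(t)$ from $\Psi_\lambda(b+tu)$, and $H\in D^\flat\Psi_\lambda(b,G)(u)$.

The two sides of the stated formula have the same image under $\pi$ by (3). They have the same image under $T$ because $T\Phi_\lambda'(b)=v_\lambda'(b)=-TG$. $\square$

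## 3. Degenerate points of a convex function

In this section $F:\mathbb R^N\to\mathbb R$ is convex and of class $C^k$, with $3\le k<\infty$. Write
$$F[x,w]=F(x+w)-F(x)-F'(x)w\ge0,$$
and for $2\le r\le k$ define
$$E_r=E_r(F,x)=\{\xi:F[x,t\xi]=O(|t|^r)\text{ as }t\to0\}.$$
By convexity, these sets are linear subspaces. They decrease with $r$, and $\xi\in E_r$ if and only if $F^{(i)}(x)\xi^i=0$ for $2\le i<r$. In particular, $E_2=\mathbb R^N$ and $E_3=\operatorname{Ker}F''(x)$. For a positive combination of convex $C^k$ functions, $E_r$ is the intersection of the spaces of the summands.

If $\ell=F'(x')-F'(x)$, convexity gives $\ell w\le F[x,w]+\ell(x'-x)$. Taking $w=\pm h_j^{1/r}\xi$, we obtain, for positive $h_j\to0$ and $\ell_j=F'(x_j)-F'(x)$,
$$\ell_j(x_j-x)=O(h_j)\quad\Longrightarrow\quad\ell_j\xi=O(h_j^{1-1/r})\ \text{ for }\xi\in E_r. \tag{4}$$

Fix $x$ and an integer $n$ with $2\le n\le k-1$. For $2\le r\le n$, let $S_r$ be the orthogonal complement of $E_{r+1}$ in $E_r$. Put
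$$S=S_2\oplus\dots\oplus S_n=E_{n+1}^\perp,\qquad S_{>r}=\bigoplus_{r<q\le n}S_q,$$
and let $\Pi$ be the orthogonal projection onto $S$. For $z=\sum z_r\in S$ and $h>0$, set
$$\delta_hz=\sum_rh^{1/r}z_r,\qquad P_h(z)=h^{-1}F[x,\delta_hz].$$
Coordinates on $S_r$ are given weight $1/r$, and the weight of a monomial is the sum of the weights of its factors.

**Lemma 3.** *There is a convex polynomial $P\ge0$ on $S$, all of whose monomials have weight $1$, such that $P_h\to P$ and $P_h'\to P'$ pointwise as $h\to0$. Moreover, if $0\ne\eta\in S_r$, then:*

1. *$P(\eta)>0$ and $r$ is even;*
2. *$(F'(x+t\eta)-F'(x))y=O(|t|^r)$ as $t\to0$ for $y\in E_{r+1}$, and $P'(\eta)$ vanishes on $S_{>r}$;*
3. *for $z'\in S_{>r}$, $P(t\eta+z')=t^rP(\eta)+O(|t|^{r-2})$ as $|t|\to\infty$. If $r=2$, then $P(\eta+z')=P(\eta)+P(z')$.*

**Proof.** By convexity, $F[x,\delta_hz]=O(h)$ for each $z$. Expand $F[x,\cdot]$ on $S$ to degree $n$. Since $\|\delta_h\|\le h^{1/n}$ for $h\le1$, the remainder contributes $O(h^{1/n})$ to $P_h$ and to $P_h'$. Consequently, the Taylor polynomial has no monomials of weight less than $1$. Let $P$ be its part of weight $1$.

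(1) If $P(\eta)=0$, Taylor's formula gives $\eta\in E_{r+1}$, which is false. Since $t^rP(\eta)=P(t\eta)\ge0$ for all real $t$, the integer $r$ is even.

(2) We have $(F'(x+t\eta)-F'(x))t\eta\le F[x,2t\eta]=O(|t|^r)$. By (4),
$$(F'(x+t\eta)-F'(x))y=O(|t|^{r^2/(r+1)})=o(|t|^{r-1}).$$
The left side is a $C^r$ function of $t$, so it is $O(|t|^r)$. For $y\in S_q$ with $q>r$, it follows that $P_h'(\eta)y=O(h^{1/q})$.

(3) By (2) and convexity, $P(t\eta+z')-P(t\eta)\ge0$. This is a polynomial in $t$ of degree at most $r-1$, because a monomial of weight $1$ and degree $r$ in $S_r$ contains no other variable. As $r-1$ is odd, the degree is at most $r-2$. For $r=2$ the polynomial is constant, equal to $P(z')$. $\square$

The next lemma allows the component of $w_j$ in $E_{n+1}$ to tend to zero arbitrarily slowly.

**Lemma 4.** *Let $w_j\to0$, $0<h_j\to0$ and $F[x,w_j]=O(h_j)$. Then $z_j=\delta_{h_j}^{-1}\Pi w_j$ is bounded. If $z_j\to z$, then*
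$$\liminf_j h_j^{-1}F[x,w_j]\ge P(\eta)+P'(\eta)(z-\eta)\qquad\text{for all }\eta\in\textstyle\bigcup_rS_r.$$

**Proof.** Write $w_j=\delta_{h_j}z_j+y_j$, where $y_j\in E_{n+1}$ and $y_j\to0$. The tangent inequality for $F[x,\cdot]$ at $\delta_{h_j}\eta$ and Lemma 3(2) give
$$h_j^{-1}F[x,w_j]\ge P_{h_j}(\eta)+P_{h_j}'(\eta)(z_j-\eta)-O(|y_j|).$$
This proves the second assertion.

Suppose that $|z_j|\to\infty$ and $z_j/|z_j|\to\zeta$ along a subsequence. The same inequality yields $P'(\eta)\zeta\le0$ for all $\eta\in\bigcup_r S_r$. Take for $\eta$ the first nonzero component $\zeta_r$ of $\zeta$. Then $P'(\eta)\zeta=rP(\zeta_r)>0$, a contradiction. $\square$

We now show that $O$ improves to $o$ in (4) along points with the same type of degeneracy.

**Theorem 5.** *Let $3\le n\le k-1$. Suppose that $x_j\to x$ and that $E_r(F,x_j)$ and $E_r(F,x)$ have the same dimension for all $j$ and all $r\le n+1$. Put $\ell_j=F'(x_j)-F'(x)$, and assume that $\ell_j(x_j-x)=O(h_j)$, where $0<h_j\to0$. Then*
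$$\ell_j\xi=o(h_j^{1-1/n})\qquad\text{for every }\xi\in E_n(F,x).$$

**Proof.** For $\xi\in E_{n+1}$ the conclusion follows from (4), so we consider $\xi\in S_n$. It suffices to prove the conclusion along a further subsequence of any given subsequence. Write $u_j=x_j-x$ and $\delta_j=\delta_{h_j}$.

*Step 1: a limiting inequality.* By continuity of the derivatives of $F$, limits of vectors of $E_r(F,x_j)$ belong to $E_r(F,x)$. Choose orthonormal bases adapted to the flags at $x_j$ and pass to a convergent subsequence. Since the dimensions agree, we obtain orthogonal maps $O_j\to I$ with $O_jE_r(F,x)=E_r(F,x_j)$ for $r\le n+1$.

By the proof of Lemma 3, the Taylor polynomial of degree $n$ of $F[x_j,O_j\,\cdot\,]$ on $S$ has no monomials of weight less than $1$. Its coefficients converge to those of $F[x,\cdot]$, and the remainder estimate is uniform in $j$. Hence
$$h_j^{-1}F[x_j,O_j\delta_jz]\to P(z)\qquad(z\in S).$$
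For $w_j(z)=u_j+O_j\delta_jz$, we have
$$0\le F[x,w_j(z)]=F[x,u_j]+\ell_jO_j\delta_jz+F[x_j,O_j\delta_jz].$$
Here $0\le F[x,u_j]\le\ell_ju_j=O(h_j)$. Using both $z$ and $-z$, we see that the functionals $h_j^{-1}\ell_jO_j\delta_j$ are bounded on $S$. We may therefore assume that they converge to a functional $\ell$, and that $h_j^{-1}F[x,u_j]\to c$. Thus
$$h_j^{-1}F[x,w_j(z)]\to c+\ell(z)+P(z).$$

By Lemma 4, $\delta_j^{-1}\Pi w_j(z)$ is bounded for each $z$. So we may also assume that
$$\delta_j^{-1}\Pi u_j\to a,\qquad A_j:=\delta_j^{-1}\Pi O_j\delta_j\to A.$$
The block of $A_j$ from $S_q$ to $S_r$ is $h_j^{1/q-1/r}$ times that of $O_j$. Hence the corresponding block of $A$ is zero for $q<r$ and is the identity for $q=r$. Lemma 4 now gives
$$c+\ell(z)+P(z)\ge P(\eta)+P'(\eta)(a+Az-\eta)\qquad\big(z\in S,\ \eta\in\textstyle\bigcup_rS_r\big). \tag{5}$$

*Step 2: $A=I$ and $a\in S_2$.* We prove by induction on $r$ that $(Az)_r=z_r$ for all $z$, and that $a_r=0$ if $r>2$. We may suppose that $S_r\ne\{0\}$, so $r$ is even.

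Let $\bar a=0$ if $r=2$, and $\bar a=a_2$ otherwise. Given $\eta\in S_r$ and $z'\in S_{>r}$, put
$$z=-\bar a+t\eta+z',\qquad e=a_r+(Az')_r.$$
By the induction hypothesis, the components of $a+Az$ of index less than $r$ vanish. Its component of index $r$ is $t\eta+e$. Apply (5) with $t\eta+e$ in place of $\eta$. By Lemma 3(2) and (3),
$$c+\ell(z)+P(\bar a)+P(t\eta+z')\ge P(t\eta+e)\qquad(t\in\mathbb R). \tag{6}$$
Expanding as $|t|\to\infty$, again by Lemma 3(3), we get
$$t\,\ell(\eta)-t^{r-1}P'(\eta)e+O(|t|^{r-2})\ge0.$$
The total coefficient of the odd power $t^{r-1}$ must vanish.

If $r=2$, this says that $P'(\eta)e=\ell(\eta)$ for all $\eta\in S_2$. Since $P$ is a positive definite quadratic form on $S_2$, the vector $e$ does not depend on $z'$. Thus $(Az')_2=0$.

If $r>2$, it says that $P'(\eta)e=0$ for all $\eta\in S_r$. Taking $\eta=e$ gives $P(e)=0$, so $e=0$. As $z'$ is arbitrary, $a_r=0$ and $(Az')_r=0$. This completes the induction.

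*Step 3: conclusion.* Take $r=n$, $\eta=\xi$ and $z'=0$ in (6). Then $e=0$, and
$$c-\ell(a_2)+P(a_2)+t\,\ell(\xi)\ge0\qquad(t\in\mathbb R).$$
Hence $\ell(\xi)=0$. Now apply $h_j^{-1}\ell_j$ to the identity
$$O_j\delta_j\xi=\delta_j\xi+\delta_j(A_j\xi-\xi)+h_j^{1/n}(I-\Pi)O_j\xi .$$
The left side tends to $\ell(\xi)=0$. By (4), the functionals $h_j^{-1}\ell_j\delta_j$ are bounded on $S$, so the second term on the right tends to $0$. Also by (4), the third term is $O(h_j^{1/n-1/(n+1)})$. Therefore $h_j^{-1}\ell_j\delta_j\xi\to0$, as required. $\square$

## 4. Sensitivity analysis

Fix a $C^k$ program. Until Theorem 10, assume $3\le k<\infty$. For a possibly empty set $J\subset\{1,\dots,p\}$, a weight $\lambda\in\Lambda$ and $\mu\in(0,\infty)^J$, write
$$g_J=(g_i)_{i\in J},\qquad L=\langle\lambda,f\rangle+\langle\mu,g_J\rangle.$$

**Definition 6.** The triple $(\lambda,\mu,x)$ is *critical* for $(b,J)$ if $L'(x)=0$, $g_J(x)=b_J$, and
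$$E_r(L,x)\cap\operatorname{Ker}g_J'(x)\not\subset\operatorname{Ker}f'(x) \tag{7}$$
holds for $r=3$. Its *order* is the largest $r\le k$ for which (7) holds. The pair $(\lambda,b)$ is *critical* if such a triple exists for some $J$.

Thus a critical triple has a null direction of $L''(x)$ that changes the objectives to first order while preserving the constraints in $J$ to first order.

**Lemma 7.** *Let $2\le n\le k-1$, and suppose that (7) fails for $r=n+1$. If $x_j\to x$, $0<h_j\to0$, $L[x,x_j-x]=O(h_j)$ and $g_J(x_j)-g_J(x)=O(h_j^{1/n})$, then $f(x_j)-f(x)=O(h_j^{1/n})$.*

**Proof.** Put $u_j=x_j-x$. Lemma 4, applied to $L$, gives $\Pi u_j=O(h_j^{1/n})$. The remainders $f_i[x,u_j]$ and $g_i[x,u_j]$ ($i\in J$ for the latter) are nonnegative, and a positive combination of them is $O(h_j)$. So each of them is $O(h_j)$. In particular, $g_J'(x)u_j=O(h_j^{1/n})$.

Since $\operatorname{Ker}\Pi\cap\operatorname{Ker}g_J'(x)\subset\operatorname{Ker}f'(x)$, there is a constant $C$ with $|f'(x)u|\le C(|\Pi u|+|g_J'(x)u|)$ for all $u$. The conclusion follows. $\square$

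**Theorem 8.** *For every $b\in V$, the set of $\lambda\in\Lambda$ such that $(\lambda,b)$ is critical has $\sigma$-finite $\mathcal H^{d_k}$ measure. The weights of the critical triples of order less than $k$ form a set of $\sigma$-finite $\mathcal H^{m-2}$ measure.*

**Proof.** It suffices to treat one set $J$. For a critical triple of order $n$, choose $\xi\in E_n(L,x)\cap\operatorname{Ker}g_J'(x)$ with $e=f'(x)\xi\ne0$. Then $\langle\lambda,e\rangle=L'(x)\xi=0$. Thus $e$ is not a multiple of $(1,\dots,1)$, and its orthogonal projection onto $\Lambda_0=\{\gamma:\sum\gamma_i=0\}$ is nonzero. Let $\hat e$ be this projection, normalized.

*Triples of order $k$.* The function
$$\beta(\lambda')=\inf\{\langle\lambda',f(x')\rangle:g_J(x')\le b_J\}$$
is finite and concave on $\Lambda$. Its negative distributional Laplacian on $\Lambda$ is therefore a positive Radon measure $\nu$.

At a triple of order $k$, we have $\beta(\lambda)=\langle\lambda,f(x)\rangle$ and
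$$f(x+t\xi)=f(x)+te+O(|t|^k),\qquad g_J(x+t\xi)=b_J+O(|t|^k).$$
Form the convex combination of $x+t\xi$ with a Slater point, giving the latter the coefficient $C|t|^k$. For large $C$ and small $t$, the resulting point satisfies $g_J\le b_J$, and its image under $f$ is still $f(x)+te+O(|t|^k)$.

Consider the convex function
$$Q(\gamma)=\langle\lambda+\gamma,f(x)\rangle-\beta(\lambda+\gamma),$$
defined for small $\gamma\in\Lambda_0$. It satisfies $Q(0)=0$ and $Q(\gamma)\ge-t\langle\gamma,e\rangle-C'|t|^k$. Optimizing in $t$ gives
$$Q(\gamma)\ge c\,|\langle\gamma,\hat e\rangle|^{k/(k-1)}$$
with $c>0$.

Test $\nu$ against the Lipschitz function $(\rho^2-|\gamma|^2)_+$, and use the convexity inequality $\langle\gamma,\nabla Q(\gamma)\rangle\ge Q(\gamma)$. For small $\rho$ we obtain
$$\rho^2\nu(B(\lambda,\rho))\ge2\int_{|\gamma|<\rho}\langle\gamma,\nabla Q\rangle\,d\gamma\ge2\int_{|\gamma|<\rho}Q\,d\gamma\ge c'\rho^{\,m-1+k/(k-1)}.$$
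Thus $\nu(B(\lambda,\rho))\ge c'\rho^{d_k}$, and (F3) applies.

*Triples of order less than $k$.* Divide these triples into finitely many classes, according to their order $n$ and the dimensions of the spaces $E_r(L,x)$. These spaces depend only on $x$ and $J$, since all the coefficients of $L$ are positive.

Let $(\lambda^j,\mu^j,x_j)\to(\lambda,\mu,x)$, with all the triples and their limit in one class, and suppose that $\gamma_j=\lambda^j-\lambda\ne0$. We claim that
$$\langle\gamma_j,e\rangle=o(|\gamma_j|). \tag{8}$$

Let $L_j$ be the Lagrangian with coefficients $(\lambda^j,\mu^j)$. Put $u_j=x_j-x$, $\ell_j=L'(x_j)$ and $\Delta_j=f(x_j)-f(x)$. Since $g_J(x_j)=g_J(x)$,
$$L[x,u_j]=\langle\lambda,\Delta_j\rangle,\qquad L_j[x_j,-u_j]=-\langle\lambda^j,\Delta_j\rangle.$$
For large $j$, each coefficient of $L$ is at most twice that of $L_j$. Hence
$$\ell_ju_j=L[x,u_j]+L[x_j,-u_j]\le2L[x,u_j]+2L_j[x_j,-u_j]\le2|\gamma_j||\Delta_j|.$$
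Set $h_j=\max\{\ell_ju_j,\ |\gamma_j|^{n/(n-1)}\}$. Lemma 7 gives $\Delta_j=O(h_j^{1/n})$. The last inequality then implies $h_j=O(|\gamma_j|^{n/(n-1)})$. By Theorem 5,
$$\ell_j\xi=o(|\gamma_j|).$$

For $i\in J$, we have $0\le\mu_i(g_i'(x_j)-g_i'(x))u_j\le\ell_ju_j\le h_j$, $\xi\in E_n(g_i,x)$ and $g_i'(x)\xi=0$. So (4) gives $g_i'(x_j)\xi=O(|\gamma_j|)$. Finally,
$$0=L_j'(x_j)\xi=\ell_j\xi+\langle\gamma_j,f'(x_j)\xi\rangle+\langle\mu^j-\mu,g_J'(x_j)\xi\rangle=\langle\gamma_j,e\rangle+o(|\gamma_j|),$$
which proves (8).

By (8), for each triple in the class there is a positive integer $i$ such that
$$|\langle\lambda'-\lambda,\hat e\rangle|\le\tfrac14|\lambda'-\lambda|$$
for all triples of the class within distance $1/i$ of it. Split the class into countably many pieces such that, on each piece, $i$ is constant, the diameter is less than $1/i$, and $\hat e$ stays within $1/4$ of a fixed unit vector $e_0\in\Lambda_0$.

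Any two weights from one piece satisfy $|\langle\lambda'-\lambda,e_0\rangle|\le\frac12|\lambda'-\lambda|$. So these weights lie on a Lipschitz graph over a bounded subset of an $(m-2)$-dimensional space, and they form a set of finite $\mathcal H^{m-2}$ measure. $\square$

**Lemma 9.** *If $(\lambda,b)$ is not critical and $\partial v_\lambda$ is differentiable at $b$, then $\Phi_\lambda$ is calm at $b$.*

**Proof.** Let $\mu=-v_\lambda'(b)$ and $J=\{i:\mu_i>0\}$. Every $T_\lambda$-optimal solution of $(1_b)$ minimizes $L$ and satisfies $g_J=b_J$.

Let $x$ and $x+\xi$ be two such solutions. Then $L[x,t\xi]=0$ for $0\le t\le1$, so $f$ and $g_J$ are affine on the segment joining them. Hence $L''(x)\xi=0$ and $g_J'(x)\xi=0$. As $(\lambda,b)$ is not critical, $f(x+\xi)-f(x)=f'(x)\xi=0$. Thus $\Phi_\lambda(b)$ is a singleton $\{y\}$.

If $\Phi_\lambda$ is not calm at $b$, there are $b_j\to b$, $b_j\ne b$, and $T_\lambda$-optimal solutions $x_j$ of $(1_{b_j})$ with $|f(x_j)-y|/|b_j-b|\to\infty$. By coercivity and the continuity of $v_\lambda$, we may assume that $x_j$ converges to a $T_\lambda$-optimal solution $x$ of $(1_b)$. With $h_j=|b_j-b|^2$,
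$$L[x,x_j-x]+\langle\mu,b_j-g(x_j)\rangle=v_\lambda(b_j)-v_\lambda(b)+\langle\mu,b_j-b\rangle=O(h_j).$$
All the summands on the left are nonnegative. Hence $L[x,x_j-x]=O(h_j)$ and $g_J(x_j)-g_J(x)=O(h_j^{1/2})$. Lemma 7 with $n=2$ gives $f(x_j)-y=O(|b_j-b|)$, a contradiction. $\square$

**Theorem 10.** *For every $C^k$ program with $m$ objectives, $k\in\{2,3,\dots,\infty\}$,*
$$\dim\mathcal E\le m-2+\frac1{k-1}.$$
*For each $\lambda\notin\mathcal E$, the conclusions of Proposition 2 hold at almost every $b\in V$.*

**Proof.** The bound is trivial for $k=2$, and the case $k=\infty$ follows from the finite cases. So let $3\le k<\infty$.

The set of critical pairs is $\sigma$-compact, being a finite union of projections of locally closed sets of tuples $(\lambda,b,\mu,x,\xi)$. Hence the set $\mathcal E'$ of those $\lambda$ for which $\{b:(\lambda,b)\text{ is critical}\}$ has positive Lebesgue measure is a Borel set.

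Suppose that $\mathcal H^d(\mathcal E')>0$ for some $d>d_k$, and take a measure $\nu$ on $\mathcal E'$ as in (F4). By Theorem 8, the set $\{\lambda:(\lambda,b)\text{ is critical}\}$ is $\nu$-null for every $b$. Fubini's theorem then contradicts the definition of $\mathcal E'$. Thus $\dim\mathcal E'\le d_k$.

Let $\lambda\notin\mathcal E'$. By (F1) and Lemma 9, $\Phi_\lambda$ is calm almost everywhere. For each $i$, the functions
$$\overline y_i(b)=\max\{y_i:y\in\Phi_\lambda(b)\},\qquad\underline y_i(b)=\min\{y_i:y\in\Phi_\lambda(b)\}$$
are therefore equal almost everywhere and, by (F2), differentiable almost everywhere. At a point with both properties their derivatives agree, because $\overline y_i-\underline y_i\ge0$ attains its minimum there. Hence $\Phi_\lambda$ is differentiable almost everywhere, and $\mathcal E\subset\mathcal E'$. The last assertion follows from (F1) and Proposition 2. $\square$

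## 5. Sharpness of the bound

**Theorem 11.** *Let $m\ge2$ and $k\in\{2,3,\dots,\infty\}$. There are a $C^k$ program on $\mathbb R^2$, with $m$ strictly convex objectives, one linear constraint and $V=(1,2)$, and a Cantor set $\mathcal C\subset(0,1)$, with the following properties.*

1. *If $\lambda_1\in\mathcal C$, then $\Phi_\lambda$ and $\Psi_\lambda$ are single-valued, and*
$$D^\flat\Phi_\lambda(b,\Phi_\lambda(b))(u)=\emptyset,\qquad D^\flat\Psi_\lambda(b,\Psi_\lambda(b))(u)=\emptyset$$
*for every $b\in V$ and every $u\ne0$.*
2. *The set $\{\lambda\in\Lambda:\lambda_1\in\mathcal C\}$ has dimension $d_k$. In particular, $\dim\mathcal E=d_k$.*

**Proof.** We construct a convex function $F(s,t)$ such that $\partial_sF$ is constant on each of a Cantor family of translates of a nowhere differentiable graph.

*Step 1: the data.* Put
$$\rho_j=2^{-5j^2},\qquad M_j=\frac{\rho_{j-1}}{16\rho_j}=2^{10j-9},\qquad a_j=\frac{\rho_j}{48},\qquad\omega_j=\frac{100^j}{a_j}.$$
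Let $\phi(t)=\sum_{i\ge1}a_i\cos\omega_it$, and let $\phi_j$ be the $j$th partial sum. Then
$$\phi_0=0,\qquad\|\phi_j-\phi\|_\infty\le\rho_{j+1}/24\quad(j\ge0). \tag{9}$$
Let $\varepsilon_0=1$ and $0<\varepsilon_j\le\varepsilon_{j-1}/2$ be numbers chosen below. For $j\ge1$, define
$$\kappa_j=\varepsilon_{j-1}-\varepsilon_j,\qquad w_j=\frac{\varepsilon_{j-1}\phi_{j-1}-\varepsilon_j\phi_j}{\kappa_j}.$$
We have $\varepsilon_{j-1}/\kappa_j\le2$ and $\varepsilon_j/\kappa_j\le1$. By (9) and telescoping,
$$\|w_j-\phi\|_\infty\le\rho_j/8,\qquad\sum_j\kappa_j=1,\qquad\sum_j\kappa_jw_j=0. \tag{10}$$

Choose a smooth, even, $1$-periodic function $\chi\ge0$ of mean $1$ that vanishes on $[-\frac14,\frac14]$. Define $\theta$ by $\theta''=1-\chi$ and $\theta(0)=\theta'(0)=0$. Then $\theta'$ is periodic and odd, so $\theta$ is $1$-periodic. Also, $\theta(r)=r^2/2$ for $|r|\le\frac14$. Set
$$\zeta_j(s,t)=\frac{s-w_j(t)}{\rho_j},\qquad F(s,t)=\frac{s^2}2-\sum_j\kappa_j\rho_j^2\,\theta(\zeta_j(s,t))+K(t-3)^2.$$

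We choose the $\varepsilon_j$ so that, for every finite $l\le k$,
$$\sum_j\kappa_j\rho_j^2\|\theta\circ\zeta_j\|_{C^l(\mathbb R^2)}<\infty,\qquad\sum_j\kappa_j\big(\|w_j'\|_\infty^2+\rho_j\|w_j''\|_\infty\big)<\infty. \tag{11}$$
The derivatives of $w_j$ have bounds independent of the sequence $(\varepsilon_i)$. So for $k=\infty$, any sufficiently rapidly decreasing sequence works.

For finite $k$, take
$$\varepsilon_{j-1}=\rho_j^{k-2}\,200^{-jk}\qquad(j\ge2).$$
For $l\ge1$ we have $\|w_j^{(l)}\|_\infty\le3\sum_{i\le j}a_i\omega_i^l=O(\rho_j\omega_j^l)$. Hence the derivatives of $\zeta_j$ of order $l$ are $O(\omega_j^l)$, and $\|\theta\circ\zeta_j\|_{C^k}=O(\omega_j^k)$. The terms of the two series in (11) are then $O(2^{-jk})$ and $O(4^{-j})$, respectively.

*Step 2: convexity.* By (11), $F$ is of class $C^k$, and the last identity in (10) may be differentiated termwise. Therefore
$$\sum_j\kappa_j(\sigma-w_j'\tau)^2=\sigma^2+\tau^2\sum_j\kappa_j(w_j')^2.$$
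It follows that the second derivative of $F$ in the direction $(\sigma,\tau)$ equals
$$\sum_j\kappa_j\chi(\zeta_j)(\sigma-w_j'\tau)^2+\tau^2\Big(2K+\sum_j\kappa_j\big(\rho_j\theta'(\zeta_j)w_j''-(w_j')^2\big)\Big).$$
By (11), we can choose $K$ so large that the last bracket is at least $1$ and $\partial_tF<0$ for $t\le2$.

Then $F$ is convex, and it is strictly convex on every segment with $\tau\ne0$. On a segment with $\tau=0$, the function $\chi(\zeta_j)$ is positive somewhere once $j$ is large. Thus $F$ is affine on no segment, so it is strictly convex. It also differs from a positive definite quadratic polynomial by a bounded function. Consequently,
$$f_1=F-s,\qquad f_2=\dots=f_m=F,\qquad g(s,t)=t,\qquad V=(1,2)$$
define a $C^k$ program, with $T_\lambda f=F-\lambda_1s$.

*Step 3: the optimal solutions.* Given integers $1\le n_i\le M_i$, put $c=\sum_in_i\rho_i$ and $c_j=\sum_{i\le j}n_i\rho_i$. Then $c_j\in\rho_j\mathbb Z$ and $0\le c-c_j\le\rho_j/8$. On the curve $s=c+\phi(t)$, (10) gives $|s-w_j(t)-c_j|\le\rho_j/4$ for all $j$. Hence, on that curve,
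$$\partial_sF=s-\sum_j\kappa_j(s-w_j(t)-c_j)=\sum_j\kappa_jc_j=\sum_in_i\eta_i,\qquad\eta_i:=\varepsilon_{i-1}\rho_i.$$
Let $\mathcal C\subset(0,\frac18]$ be the set of all these sums.

If $\lambda_1=\sum_in_i\eta_i$ and $b\in V$, the point $(c+\phi(b),b)$ satisfies the Kuhn–Tucker conditions with the multiplier $-\partial_tF>0$. It is the unique $T_\lambda$-optimal solution, and its multiplier is unique. So $\Phi_\lambda$ is single-valued. By (2), $\Psi_\lambda$ is single-valued too, because $p=1$. Moreover,
$$\Phi_\lambda(b)_2-\Phi_\lambda(b)_1=c+\phi(b). \tag{12}$$

*Step 4: absence of derivatives.* Fix $b\in V$. By homogeneity, it suffices to consider $u=\pm1$. Choose $t_i\in[2\pi/\omega_i,4\pi/\omega_i]$ with $|\cos\omega_i(b+t_iu)-\cos\omega_ib|\ge1$. For any sequence $u_i\to u$,
$$|\phi(b+t_iu_i)-\phi(b)|\ge a_i(1-o(1))-t_i|u_i|\sum_{l<i}100^l-2\sum_{l>i}a_l\ge a_i\Big(1-\frac{4\pi}{99}-o(1)\Big).$$
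Since $a_i/t_i\to\infty$, (12) shows that $\Phi_\lambda(b+t_iu_i)-\Phi_\lambda(b)$ is not $O(t_i)$.

The same holds for $\Psi_\lambda$. Indeed, by (2),
$$\Phi_\lambda(b)=\widehat T^{-1}v_\lambda(b)-\pi\big(\Psi_\lambda(b)(b)\big),$$
and $v_\lambda$ is locally Lipschitz. This proves (1).

*Step 5: dimension.* We have $\sum_{i>j}M_i\eta_i\le\varepsilon_j\rho_j/8\le\eta_j/16$. Thus two digit sequences that first differ at index $j$ give points of $\mathcal C$ at distance at least $\eta_j/2$. In particular, $\mathcal C$ is a Cantor set.

Choose the digits independently and uniformly. For the resulting probability measure on $\mathcal C$, an interval with length in $[\eta_{j+1}/2,\eta_j/2)$ has measure at most $(M_1\cdots M_j)^{-1}$. For finite $k$,
$$\log_2(M_1\cdots M_j)=5j^2-4j,\qquad\log_2(1/\eta_{j+1})=5(k-1)j^2+O(j).$$
So for every $0<d<1/(k-1)$, intervals of length $r$ have measure $O(r^d)$.

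The set $\{\lambda\in\Lambda:\lambda_1\in\mathcal C\}$ contains an affine copy of $\mathcal C\times[0,1]^{m-2}$. Taking the product with Lebesgue measure and using (F4), we see that its dimension is at least $d_k$. For $k=\infty$ this inequality is immediate. By (1) the set is contained in $\mathcal E$, and Theorem 10 gives equality. $\square$

In the smooth case, the construction also shows that the difference between two optimal objective values can be any continuous function, up to a constant.

**Corollary 12.** *Let $\phi:[1,2]\to\mathbb R$ be continuous. There is a $C^\infty$ program on $\mathbb R^2$, with two strictly convex objectives, one linear constraint and $V=(1,2)$, such that $\Phi_\lambda(b)_2-\Phi_\lambda(b)_1-\phi(b)$ is independent of $b$ for each $\lambda$ in a Cantor set of weights.*

**Proof.** Extend $\phi$ to a continuous function on $\mathbb R$ with compact support. Multiplying $f$ by a positive constant does not change the solutions, so we may assume that $\|\phi\|_\infty\le\rho_1/24$. Mollification gives smooth functions $\phi_j$ with bounded derivatives that satisfy (9). For $k=\infty$, Steps 1–3 and the separation estimate in Step 5 use no other property of $\phi$. The conclusion is (12). $\square$
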